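# On the Smallest Penalty of Model Selection for Classification with Infinitely Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification model is a partition $g$ of the attribute space into finitely many states. We select one by minimizing the empirical entropy plus a penalty $(k(g)/2)d(n)$, where $k(g)$ counts parameters and $n$ counts examples. For finitely many candidates, $d(n)$ of order $\log\log n$ is known to prevent overfitting. We find the smallest sufficient order for every countable set of candidates with a bounded number of states, assuming that it contains the one-state model and a true model with positive parameters. The order is $\log\log n$, or it is $\log n$, or no $d(n)=o(n)$ suffices. Each case is characterized combinatorially for independent, fixed, and adaptively chosen attributes.

For adaptive attributes we also find the constant. Unless it can grow linearly, the excess of the maximized log-likelihood over the true one is almost surely at most $w\log n+O(\log\log n)$, where $w$ is an explicit integer that cannot be lowered. For independent attributes in the $\log\log n$ case, all infinite candidate sets closed under pruning have the same critical penalty $d(n)=4\log\log n/(\beta-1)$, where $\beta$ is the number of classes.

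Keywords: model selection, strong consistency, Hannan–Quinn criterion, minimum description length, VC dimension, Littlestone dimension, effective width.

## 1 Introduction

Let $X$ be a measurable space of attributes and $Y=\{1,\dots,\beta\}$, $\beta\ge2$, a set of classes. A *model* is a measurable map $g$ from $X$ onto a finite set $S(g)$ of states. Its *cells* are the sets $g^{-1}(s)$, and models with the same cells are identified. Parameters $q=(q_s)$ assign a probability vector on $Y$ to each state, and $(g,q)$ expresses the conditional probability $q_{g(x)}(y)$. We observe examples $z^n=(x_1,y_1)\cdots(x_n,y_n)$ under three assumptions.

**Assumption 1** *The set $G$ of candidate models is countable, and each member has at most $K$ states. It contains the one-state model $g_0$ and at least one other model.*

**Assumption 2** *Given $x_t$ and the past, $y_t$ is drawn from $P(\cdot|x_t)$, where $P$ is expressed by some $g^*\in G$ with positive parameters.*

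**Assumption 3** *The selected model $\hat g_n$ is a minimizer over $G$ of*

$$L(g,z^n)=\sum_{s\in S(g)}\sum_{y\in Y}n_{s,y}\log\frac{n_s}{n_{s,y}}+\frac{k(g)}2d(n),\qquad k(g)=(\beta-1)|S(g)|. \tag{1}$$

Here $n_s$ counts the examples in state $s$, $n_{s,y}$ counts those of class $y$ among them, and $d(n)\ge0$.

We distinguish three kinds of attributes. They are *independent* if the examples are i.i.d., and *fixed* if $x_1,x_2,\dots$ is a deterministic sequence. They are *adaptive* if $x_t$ may depend on the past examples and on external randomness, as in Markov sources and sequential experiments.

We call $d(\cdot)$ *sufficient* for a kind of attributes if, for every $(g^*,P)$ and every attribute process of that kind, almost surely (a.s.) $|S(\hat g_n)|\le|S(g^*)|$ for all large $n$. We say that $G$ has *order* $\psi(n)$ if some positive multiple of $\psi$ is sufficient and some other is not. Underfitting is treated only for independent attributes, since an arbitrary sequence may visit part of $X$ arbitrarily rarely.

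Suzuki [19, 20] studied this procedure for finite $G$ and attributes whose state frequencies converge. He showed that $d(n)=2\xi\log\log n$, $\xi>1$, is strongly consistent, which carried the theorem of Hannan and Quinn [11] from autoregression to classification. When $X$ is infinite, however, the partition itself usually has to be learned, and natural candidate sets such as thresholds or subgroups are infinite. We ask when $\log\log n$ is still enough and what replaces it otherwise.

The answer depends on the class of all cells of all models in $G$. A *star sequence* consists of disjoint finite sets $T_1,T_2,\ldots\subset X$ with $|T_j|\to\infty$ such that, for every $j$ and $x\in T_j$, some cell meets $T_1\cup\dots\cup T_j$ exactly in $\{x\}$. The Littlestone dimension is recalled in Section 2. We prove (in Section 4) the following classification.

**Table 1**

| Attributes | Order $\log\log n$ | Order $\log n$ | No $d(n)=o(n)$ is sufficient |
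|---|---|---|---|
| independent | finite VC dimension, no star sequence | finite VC dimension, a star sequence | infinite VC dimension |
| fixed | $G$ finite | $G$ infinite, finite VC dimension | infinite VC dimension |
| adaptive | $G$ finite | $G$ infinite, finite Littlestone dimension | infinite Littlestone dimension |

Thus the Hannan–Quinn order and the minimum description length (MDL) order $\log n$ are the only sublinear orders that occur.

Our main result (in Section 2) gives the exact coefficient of $\log n$ for adaptive attributes, for every $G$ and every true $P$. It is an integer read off from the sets on which the candidates disagree with $P$. We then find (in Section 3) the exact coefficient of $\log\log n$ for independent attributes when $G$ has that order, is infinite, and is closed under pruning. We do not determine the coefficient of $\log n$ for independent or fixed attributes, nor what happens exactly at a critical constant.

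Several earlier results concern infinite families. Csiszár and Shields [6] and van Handel [21] treated Markov orders. Gassiat and van Handel [9] gave entropy conditions under which penalties of order $\log\log n$ are sufficient and minimal for i.i.d. data. Alexander [1] and Giné and Koltchinskii [10] bounded normalized empirical processes on VC classes by a capacity function, which we use in Section 3. The conditions in [1, 9, 10] involve the underlying distribution, whereas those in Table 1 involve only $G$.

The combinatorial notions come from learning theory. Star sets and their link to the capacity function are due to Hanneke and Yang [13]. Our star sequences are the star-eluder sequences of Hanneke and Xu [12], centered at the empty set. Their classification of the error rates of noiseless empirical risk minimization is the closest relative of the first row of Table 1. The integer in Section 2 is one less than the effective width, which Raman, Subedi, Raman and Tewari [17] introduced for online learning with one-sided feedback.

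For adaptive attributes, the expert construction of Ben-David, Pál and Shalev-Shwartz [3] yields an $O(\log n)$ bound whose constant grows with the Littlestone dimension. Lattimore [15] showed that adaptivity costs a logarithm in linear regression. To reach the exact constant, we develop an asymmetric, multiscale form of the fractional covers of Alon et al. [2] and combine it with Robbins' mixture martingales [18].

## 2 The Overfit under Adaptive Attributes

For a nonempty $F\subset G$, put

$$\ell_n(g,q)=\sum_{t=1}^n\log\frac{q_{g(x_t)}(y_t)}{P(y_t|x_t)},\qquad \Lambda_n(g)=\max_q\ell_n(g,q),\qquad \Lambda_n(F)=\max_{g\in F}\Lambda_n(g).$$

The last maximum exists because a sample has finitely many partitions. We have $\Lambda_n(g^*)\ge0$ and

$$L(g,z^n)-L(g',z^n)=\Lambda_n(g')-\Lambda_n(g)+\frac{\beta-1}{2}\bigl(|S(g)|-|S(g')|\bigr)d(n). \tag{2}$$

Let $\mathcal D(F)$ be the class of *disagreement sets* $\{x:q_{g(x)}\ne P(\cdot|x)\}$, over all $g\in F$ and all $q$. If $g^*=g_0$, these are the unions of cells of a model in $F$.

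A *$(w,N)$-tree* is a rule that presents points of $X$ one at a time, each depending on the binary answers given to the earlier ones. It stops after $N$ answers or after the $w$-th answer 1, whichever comes first. A class $\mathcal D$ *shatters* the tree if, along every branch, some member of $\mathcal D$ contains the points answered 1 and misses those answered 0. The *Littlestone dimension* is the supremum of the $N$ for which an $(N,N)$-tree is shattered. It equals the optimal mistake bound for learning $\mathcal D$ online [16].

The *width* $w(\mathcal D)$ is the supremum of the $w$ such that shattered $(w,N)$-trees exist for all $N$, and is 0 if there is no such $w\geq1$. It is at most the Littlestone dimension, and a finite class has width 0.

**Example 1** *Let $X=\mathbb N$ and $g^*=g_0$, and let the other models be those that separate a set of at most $r$ points from the rest.*

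Presenting new points gives shattered $(r,N)$-trees. The points along a branch of a shattered tree are distinct, so $r+1$ zeros followed by $r+1$ ones cannot be realized. The width is $r$.

**Example 2** *Let $X=\mathbb N^m$ and $g^*=g_0$, and let the other models be those that separate from the rest a subgroup defined by fixing the values of some coordinates.*

The VC and Littlestone dimensions are at least $m$. However, at most $2^{m+1}$ disagreement sets contain one given point and miss another, while a $(2,N)$-tree has $N-1$ branches beginning with the answers $0,1$. Since single points are subgroups, the width is 1.

**Theorem 1** *Let $F\subset G$ be nonempty and $w=w(\mathcal D(F))$.*

1. *If $w<\infty$, then for every adaptive attribute process, a.s. for all large $n$,*
$$\Lambda_n(F)\le w\log n+\alpha\log\log n,$$
*where $\alpha$ depends only on $K$, $\beta$ and $\mathcal D(F)$.*
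2. *If $1\le w<\infty$, then for some adaptive attribute process, a.s. for infinitely many $n$,*
$$\Lambda_n(F)\ge w\log n-\log\log n.$$
3. *If the cells of $F$ have finite Littlestone dimension $l$, then $w$ is bounded by a function of $K$ and $l$. Otherwise $w=\infty$, and some adaptive attribute process gives $\limsup_n\Lambda_n(F)/n>0$ a.s.*

Proof of Theorem 1: We write $\|\cdot\|$ for the maximum norm, $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, and $I[\cdot]$ for an indicator. Constants $C$ may change from line to line. They do not depend on the sample size or on the particular $(g,q)$.

Let $p_1,\dots,p_b$ be the distinct values of $P(\cdot|x)$, taken on the sets $X_1,\dots,X_b$, and let $p_{\min}$ be their smallest entry. Fix a positive probability vector $p_0$ different from all of them. Number the states of each model within $\{1,\dots,K\}$.

A *colour* is a pair $c=(s,a)$, and $g$ gives $x\in X_a$ the colour $(g(x),a)$. Let $E_c$ be the set of times $t\le n$ at which $x_t$ has colour $c$, and let $\hat p_c$ be the vector of class frequencies on $E_c$. Put

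$$\theta_c=\|q_s-p_a\|,\qquad h_c(y)=\log\frac{q_s(y)}{p_a(y)}.$$

Pinsker's inequality gives $\theta_c^2\le D(\hat p_c\|p_a)+D(\hat p_c\|q_s)$, so

$$\ell_n(g,q)=\sum_c|E_c|\{D(\hat p_c\|p_a)-D(\hat p_c\|q_s)\}\le2\sum_c|E_c|D(\hat p_c\|p_a)-\sum_c|E_c|\theta_c^2. \tag{3}$$

For a set $E$ of times, let $W(E)$ be the vector with entries $\sum_{t\in E}(I[y_t=y]-P(y|x_t))$, $y\in Y$. We use two lemmas.

**Lemma 1** *For each $\kappa\ge2$ there are a constant $C_0\ge1$ and sets $Q(\mu,\lambda)$, $\mu\ge1$, $\lambda\ge2$, of at most $K(2\lambda+1)^\beta$ probability vectors with the following property. Suppose that $\Lambda_n(g)\ge0$, that $n_s\le\mu_s\le\kappa(n_s+\lambda)$ and $\mu_s\geq1$ for all $s$, and that*

$$\|W(E_c)\|\le\kappa\sqrt{\lambda|E_c|}\quad\text{for all }c. \tag{4}$$

*Then there are parameters $q_s\in Q(\mu_s,\lambda)$ such that*

$$\ell_n(g,q)\ge\Lambda_n(g)-C_0,\qquad |E_c|\theta_c^2\le C_0\lambda\quad\text{for all }c. \tag{5}$$

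*Moreover, for every colour $c=(s,a)$ and all finite $E,E'\subset\{t:x_t\in X_a\}$,*

$$\Bigl|\sum_{t\in E}h_c(y_t)-\sum_{t\in E'}h_c(y_t)\Bigr|\le C\lambda\bigl\{\theta_c\|W(E)-W(E')\|+\theta_c^2|E\triangle E'|\bigr\}. \tag{6}$$

(The proof is in Appendix A.)

**Lemma 2** (Raman et al. [17]) *If $\mathcal D$ has width $w<\infty$, there are $R_0<\infty$ and a deterministic online learner which, on every sequence labelled by a member of $\mathcal D$, makes at most $R_0$ mistakes, of which at most $w$ are false negatives.*

For $\mathcal D=\mathcal D(F)$ the learner can be taken measurable. Indeed, this class is countable, and its dual has finite Littlestone dimension [4]. The membership pattern of a point is therefore determined by the finitely many mistakes of a dual learner along an enumeration of the class. So only countably many patterns occur, and we apply Lemma 2 to the patterns.

Steps 1–4 prove the first claim. In them, $N=2^i$ is large, $\lambda=\log N$, and $N/2<n\le N$.

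Step 1. We build a learner for the $J=Kb$ colours. An *ordering* is a numbering of the colours by $1,\dots,J$, together with an index $j_0\le J$ such that the colours $1,\dots,j_0-1$ have distinct states. Given an ordering and $g\in F$, let $V_j$ be the set of attributes of colour at least $j$ if $2\le j\le j_0$, and of colour exactly $j$ if $j>j_0$.

If some colours have distinct states, the attributes having none of these colours form a disagreement set. To see this, put $q_s=p_a$ for these colours $(s,a)$, and $q_s=p_0$ for the other states. Hence $V_j\in\mathcal D(F)$ for $j\le j_0$, and $X\setminus V_j\in\mathcal D(F)$ for $j>j_0$.

Run a copy of the learner of Lemma 2 for each of these sets. Predict the largest $j$ for which $x\in V_j$ is predicted, or 1 if there is none. This prediction is right whenever all copies are right, so there are at most $R=JR_0$ mistakes.

If $c'$ is predicted and the true colour is $c>c'$, then every copy $j$ with $c'<j\le\min(c,j_0)$ makes a false negative. Therefore, for any numbers $N\ge m_1\ge\dots\ge m_{j_0}=\dots=m_J\ge1$,

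$$\prod_{\text{mistakes}}\max\Bigl(1,\frac{m_{c'}}{m_c}\Bigr)\le\prod_{j=2}^{j_0}\Bigl(\frac{m_{j-1}}{m_j}\Bigr)^w\le N^w. \tag{7}$$

This telescoping is why the same integer $w$ controls cells of all sizes at once.

Step 2. We bound the noise. A *script* consists of an ordering and a list of at most $R$ distinct times in $[1,N]$, each with a colour. It colours the examples as follows. At an unlisted time it outputs the learner's prediction and leaves the learner unchanged. At a listed time it outputs the listed colour and feeds it, with $x_t$, to the learner.

The output at time $t$ depends only on $x_1,\dots,x_t$. There are at most $CN^R$ scripts. For each $g\in F$, the script that lists every mistake reproduces the colours given by $g$.

For two scripts and two colours, let $E$ be the set of times at which the scripts output these respective colours. Membership of $t$ in $E$ is decided before $y_t$ is drawn. By the Hoeffding–Azuma inequality, the probability that $E$ has at least $k$ elements and that its first $k$ elements give $\|W\|>\kappa\sqrt{\lambda k}$ is at most $2\beta N^{-2\kappa^2}$. For a large constant $\kappa$, the union bound and the Borel–Cantelli lemma give, a.s. for large $N$,

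$$\|W(E\cap[1,n])\|\le\kappa\sqrt{\lambda|E\cap[1,n]|} \tag{8}$$

for all such $E$ and all $n$. In particular, Eq. (4) holds for every $g\in F$.

Step 3. We construct a random script that has a good chance of approximating any relevant model. Let $\mathcal Q$ be the set of $q$ such that each $q_s$ lies in $Q(\mu,\lambda)$ for some power of two $\mu\le N$. Then $|\mathcal Q|\le C\lambda^{K(\beta+1)}$.

Fix $q\in\mathcal Q$. Let $\theta_0$ be half the least distance among $p_1,\dots,p_b$, or 1 if $b=1$. Number the colours by increasing $\theta_c$, and let $j_0$ be the first with $\theta_c\ge\theta_0$, or $J$ if there is none. This is an ordering. The numbers

$$m_c=\min\{N,\ C_0\lambda/\min(\theta_c,\theta_0)^2\}$$

are admissible in Eq. (7), and $m_c\theta_c^2\le C\lambda$.

Generate a script using randomness independent of the data. While fewer than $R$ times are listed, if the learner predicts $c'$ at time $t$, list $(t,c)$ with probability $1/(2Jm_{c'})$ for each colour $c$.

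Now fix the attributes, $n$, and a model $g\in F$ with $|E_c|\le m_c$ for all $c$. Put $\delta=\lambda^{-4}$. Call a script *accurate* if, for all $c\ne c'$, it outputs $c'$ at no more than $(R+1)\delta\min(m_c,m_{c'})$ times of $E_c$. We show

$$\Pr\{\text{the random script is accurate}\}\ge e^{-2J}\Bigl(\frac{\delta}{2J}\Bigr)^RN^{-w}. \tag{9}$$

Consider a second procedure, which knows $g$ and all the attributes. Put $k_{cc'}=\lceil\delta\min(m_c,m_{c'})\rceil$. Starting just after the last listed time, with the learner frozen, it scans forward until some pair $c\neq c'$ of true and predicted colours has occurred $k_{cc'}$ times. It lists one of these times, chosen uniformly, with its true colour, and repeats. It stops when a scan passes time $n$ without success.

Every listed time is a mistake of the learner, so at most $R$ times are listed. In each of the at most $R+1$ remaining stretches, the pair $(c,c')$ occurs at most $k_{cc'}-1$ times. Thus every script so produced is accurate. Its probability under the second procedure is the product of $1/k_{cc'}$ over its listed times.

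The random script agrees with it up to time $n$ with probability at least

$$\prod_{\text{listed }t}\frac1{2Jm_{c'_t}}\ \prod_{\text{unlisted }t\le n}\Bigl(1-\frac1{2m_{c'_t}}\Bigr),$$

where $c'_t$ is the prediction at time $t$. Each colour $c'$ is output at most $m_{c'}+J(R+1)\delta m_{c'}\le2m_{c'}$ times, so the second product is at least $e^{-2J}$. In the first product,

$$\frac1{2Jm_{c'}}\ge\frac1{k_{cc'}}\cdot\frac{\delta}{2J}\cdot\min\Bigl(1,\frac{m_c}{m_{c'}}\Bigr).$$

Applying Eq. (7) and summing over the scripts of the second procedure gives Eq. (9).

Step 4. We form a martingale. Put $\rho_t=q_s(y_t)/p_a(y_t)$ if the random script outputs $(s,a)$ at time $t$ and $x_t\in X_a$, and put $\rho_t=1$ otherwise. Let $Z_n(q)$ be the average of $\rho_1\cdots\rho_n$ over the randomness of the script. This is a nonnegative martingale of mean one. By Ville's maximal inequality, $Z_n(q)\le|\mathcal Q|\lambda^2$ for all $n\le N$ and $q\in\mathcal Q$, except with probability $\lambda^{-2}$. These probabilities are summable in $i$.

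Suppose $g\in F$ and $\Lambda_n(g)\ge0$. Apply Lemma 1 with $\mu_s$ the least power of two that is at least $\max(n_s,1)$. It gives $q\in\mathcal Q$ satisfying Eq. (5), and hence $|E_c|\le m_c$.

For an accurate script and $c=(s,a)$, let $E'_c$ be the set of $t\le n$ with output $c$ and $x_t\in X_a$. Both $E_c\setminus E_c'$ and $E_c'\setminus E_c$ are disjoint unions of at most $J$ sets covered by Eq. (8), each of size at most $C\delta m_c$. The right side of Eq. (6) for $E_c$ and $E_c'$ is therefore at most

$$C\lambda\bigl\{\theta_c\sqrt{\lambda\delta m_c}+\theta_c^2\delta m_c\bigr\}\le C.$$

So $\sum_{t\le n}\log\rho_t\ge\Lambda_n(g)-C$ for every accurate script. By Eq. (9),

$$N^{-w}\lambda^{-4R}e^{\Lambda_n(g)-C}\le Z_n(q)\le C\lambda^{K(\beta+1)+2}.$$

Since $N<2n$, the first claim follows with $\alpha=4R+K(\beta+1)+3$.

Step 5. We prove the second claim. For an integer $M$, define a *trial* at a point $u\in X_a$ as follows. Choose $a'$ uniformly from $\{0,\dots,b\}\setminus\{a\}$. Present $u$ repeatedly until the sum of $\log(p_{a'}(y_t)/p_a(y_t))$ over the trial is negative (failure) or at least $\log(2M)$ (success).

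The sum has negative drift, so the expected length of a trial is bounded uniformly in $M$. Under $p_{a'}$ the sum would stay nonnegative forever with positive probability, and its steps are bounded. A change of measure therefore shows that, given $a'$, the probability of success lies between $\eta/(2M)$ and $1/(2M)$, where $\eta>0$ does not depend on $M$.

The process runs in rounds. A round that starts after $n_0$ examples chooses $M\ge n_0$ and a shattered $(w,wM)$-tree. It performs a trial at each point presented and answers 1 exactly on success.

There are $M^w$ branches on which each of the $w$ ones comes within $M$ steps of the previous one, or of the start. For each such branch, fix a pair $(g,q)$ whose disagreement set realizes it. We may take all $q_s$ in $\{p_0,\dots,p_b\}$, since replacing any other value by $p_0$ does not change that set. The probability that this branch occurs, and that each successful trial at a point $u$ uses $p_{a'}=q_{g(u)}$, is at least

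$$\Bigl(\frac{\eta}{2Mb}\Bigr)^w\Bigl(1-\frac1{2M}\Bigr)^{wM}\ge\Bigl(\frac{\eta}{4Mb}\Bigr)^w.$$

These events are disjoint. By Markov's inequality, with probability at least $\frac12(\eta/4b)^w$ one of them occurs and the round uses at most $CM$ examples.

In that case, failed trials contribute zero to $\ell_n(g,q)$, because their points lie outside the disagreement set. Each success contributes at least $\log(2M)$, and the earlier examples contribute at least $-Cn_0$. At the end of the round, therefore,

$$\Lambda_n(F)\ge w\log n-C(n_0+1).$$

A success needs at least $(\log M)/C$ examples, so $M$ can be chosen to ensure $\log\log n\ge C(n_0+1)$. By the conditional Borel–Cantelli lemma, infinitely many rounds end in this way a.s.

Step 6. We prove the third claim. Suppose that the cells have Littlestone dimension $l<\infty$ and that $\mathcal D(F)$ shatters an $(N,N)$-tree. A branch realized by $(g,q)$ is determined by $|S(g)|$, the colours making up the disagreement set, and the times along the branch at which an optimal learner errs on each cell of $g$. Hence $2^N\le K2^{K^2}(N+1)^{Kl}$, which bounds $N$ and so $w$.

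If the dimension is infinite, it is infinite within some $X_a$, since mistake bounds on the sets $X_a$ add. In each round, follow an $(M,M)$-tree in $X_a$ shattered by the cells. Present each point once and answer $I[y_t=1]$. Among the examples of the round, some cell of some $g\in F$ then contains exactly those of class 1.

On that cell, double the weight of class 1 in $p_a$ and normalize. On the other cells, double the weights of the other classes and normalize. Each example of the round gains at least $\log(2/(2-p_{\min}))$, and the earlier examples lose at most $Cn_0$ in total. Choosing $M/(n_0+1)\to\infty$ gives linear growth. The first claim then forces $w=\infty$.

Q.E.D.

Let $G_j$ be the set of models with $j$ states. Taking the maximum over the nonempty $G_j$, or zero if there are none, define

$$\xi^*=\max_{j>|S(g^*)|}\frac{2\,w(\mathcal D(G_j))}{(\beta-1)(j-|S(g^*)|)}.$$

**Corollary 1** *Let $d(n)=\xi\log n$, $\xi>0$. If $\xi>\xi^*$, then for every adaptive attribute process, a.s. for all large $n$, $L(g^*,z^n)<L(g,z^n)$ for all $g$ with more states than $g^*$. If $\xi<\xi^*$, then for some adaptive attribute process, a.s. infinitely often some such $g$ has $L(g,z^n)<L(g^*,z^n)$.*

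Proof of Corollary 1: Theorem 1 with $F=\{g^*\}$ gives $0\le\Lambda_n(g^*)=O(\log\log n)$. Apply Theorem 1 to each $G_j$ and use Eq. (2). Q.E.D.

In Example 2, $\xi^*=2/(\beta-1)$ for every number of coordinates. There the MDL penalty $d(n)=\log n$ can be made to overfit when there are two classes, but not when there are four or more.

## 3 Strong Consistency of Model Selection

In this section the examples are i.i.d. and the attributes have distribution $\pi$. Define

$$e_j=\inf_{|S(g)|\le j}\ \inf_q\int\|q_{g(x)}-P(\cdot|x)\|^2d\pi(x),\qquad s^*=\min\{j:e_j=0\}.$$

Thus $s^*\le|S(g^*)|$ is the number of states needed under $\pi$. The selection is *strongly consistent* if, for all $\pi$ and $P$, a.s. $|S(\hat g_n)|=s^*$ for all large $n$.

We call $G$ *prunable* if, for each $g\ne g_0$ and $s\in S(g)$, some $g'\in G$ has state set $S(g)\setminus\{s\}$ and agrees with $g$ outside the cell of $s$. This always holds when $K=2$.

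**Example 3** *Let $X=\mathbb R^m$, and let the models other than $g_0$ be those that compare one coordinate with a rational threshold.*

This set is infinite and prunable. Its cells form $2m$ chains under inclusion. A chain can isolate at most one point of a set, so the VC dimension is finite and there is no star sequence.

**Theorem 2** *Suppose that the cells have finite VC dimension and no star sequence, and that $d(n)=o(n)$.*

1. *If $\liminf_nd(n)/\log\log n>2K/(\beta-1)$, the selection is strongly consistent.*
2. *If $G$ is prunable, $2K$ may be replaced by $4$.*
3. *If $G$ is prunable and infinite, and $\limsup_nd(n)/\log\log n<4/(\beta-1)$, then for some $\pi$ and $P$ with $g^*=g_0$, a.s. $\hat g_n\ne g_0$ infinitely often.*

Proof of Theorem 2: Call the intersection of a cell with some $X_a$ a *piece*, and write $A_c$ for the piece of $g$ with colour $c$. The pieces have finite VC dimension $v$. Let $U(\epsilon)$ be the union of all pieces of probability at most $\epsilon$.

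**Lemma 3** *If there is no star sequence, there is $\tau\ge1$ such that $\pi(U(\epsilon))\le\tau\epsilon$ for all $\epsilon>0$.*

(The proof is in Appendix B.) In Steps 1–4, $N=2^i$ is large, $\lambda=\log i$, $N/2<n\le N$, and $m$ ranges over the powers of two in $[\lambda,N]$.

Step 1. We show that, a.s. for large $i$, for all $m$, $n$, $g$ and $c$,

$$|\{t\le N:x_t\in U(m/N)\}|\le Cm,\qquad N\pi(A_c)\le C(|E_c|+\lambda). \tag{10}$$

For each $m$, Lemma 3 and Chernoff's bound give the first inequality except with probability $i^{-3}$.

For the second, consider the pieces $A$ with $m/2<N\pi(A)\le m$, if there are any. Each has conditional probability at least $1/(2\tau)$ in $U(m/N)$. Except with probability $e^{-m/32}$, the number $k$ of the first $N/2$ attributes lying in $U(m/N)$ is at least $m/8$. Given $k$, the Vapnik–Chervonenkis inequality [7, Theorem 12.5] shows that every such piece contains at least $k/(4\tau)$ of them, except with probability $8(k+1)^ve^{-k/(512\tau^2)}$.

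The exceptional probabilities are $O(i^{-3})$ once $m/\lambda$ exceeds a large constant. Smaller pieces satisfy the inequality trivially. Summing over $m$ and $i$ proves Eq. (10). In Steps 2–4 we condition on the attributes.

Step 2. We bound the noise by chaining. Fix $m$, and consider the sets $\Gamma=\{t\le N:x_t\in A\}$ for pieces with $N\pi(A)\le m$. They lie in a common set of at most $Cm$ times.

By Haussler's theorem [14], a class of VC dimension $v$ on $M$ points has at most $e(v+1)(2e/\epsilon)^v$ members at mutual Hamming distance at least $\epsilon M$, for $0<\epsilon\leq 1$. Hence for each $k\ge0$ there is a net of at most $(C2^k)^v$ sets that contains, for each $\Gamma$, a set $\Gamma_k$ with $|\Gamma\triangle\Gamma_k|\le2^{-k}m$. Put $\Gamma_{-1}=\emptyset$ and $W_n(\Gamma)=W(\Gamma\cap[1,n])$.

Hoeffding's maximal inequality and the union bound give

$$\|W_n(\Gamma_k)-W_n(\Gamma_{k-1})\|\le C\sqrt{2^{-k}m(k+\lambda)}$$

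for all $\Gamma$ and $n$, except with probability $2^{-k}i^{-3}$. Since $\Gamma_k=\Gamma$ for large $k$, we obtain, a.s. for large $i$,

$$\|W_n(\Gamma)-W_n(\Gamma_k)\|\le C\sqrt{2^{-k}m(k+\lambda)}\qquad(k\ge-1) \tag{11}$$

for all $m$, $\Gamma$ and $n$. Taking $k=-1$ and using Eq. (10) gives $\|W(E_c)\|\le C\sqrt{\lambda(|E_c|+\lambda)}$. As $\|W(E_c)\|\le|E_c|$, Eq. (4) holds for all $g$ with some constant $\kappa$.

Step 3. We count the large cells. Eq. (4) implies $|E_c|D(\hat p_c\|p_a)\le C\lambda$. By Eqs. (3) and (10),

$$\ell_n(g,q)\le C\lambda-\frac NC\int\|q_{g(x)}-P(\cdot|x)\|^2d\pi(x). \tag{12}$$

Put $r=s^*$ if $G$ is prunable, and $r=1$ otherwise. We claim that, for some $\eta>0$ and all large $i$, every $g$ with $\Lambda_n(g)\ge0$ has at least $r$ cells of probability at least $\eta$.

For $r=1$, take $\eta=1/K$. For $r>1$, take $\eta=e_{r-1}/(2K)$. If the claim failed, pruning the smaller cells one at a time and using Eq. (12) would give $e_{r-1}\le C\lambda/N+K\eta$. This is false for large $i$.

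By Eq. (10), the states of these $r$ cells satisfy $N\le C(n_s+\lambda)$. After enlarging $\kappa$, we may take $\mu_s=N$ for them in Lemma 1.

Step 4. We show that a.s., for every nonempty $G_j$ with $j\ge r$,

$$\Lambda_n(G_j)\le(j-r+1)\log\log n+O(\log\log\log n). \tag{13}$$

Let $\mathcal Q$ consist of the $(q_1,\dots,q_j)$ with $q_s\in Q(\mu_s,\lambda)$, where the $\mu_s\le N$ are powers of two and at least $r$ of them equal $N$. Then $|\mathcal Q|\le i^{j-r}\lambda^C$.

For $q\in\mathcal Q$, let $m_c$ be the least power of two that is at least $\min\{N,C_1\lambda/\theta_c^2\}$. Call $g\in G_j$ *compatible* with $q$ if $N\pi(A_c)\le m_c$ for all $c$. If the constant $C_1$ is large, Lemma 1 and Eq. (10) show that every $g\in G_j$ with $\Lambda_n(g)\ge0$ is compatible with some $q\in\mathcal Q$ for which $\ell_n(g,q)\ge\Lambda_n(g)-C_0$.

Take $k=\lceil4\log_2\lambda\rceil$. Group the models compatible with $q$ according to the approximations $\Gamma_k$ of their pieces, using the scale $m_c$ for colour $c$. There are at most $\lambda^C$ groups. Choose a representative $g'$ in each, depending only on the attributes. By Eqs. (6) and (11), for the pair $(g,q)$ above and its representative,

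$$|\ell_n(g,q)-\ell_n(g',q)|\le C\lambda\sum_c\bigl\{\theta_c\sqrt{\lambda^{-3}m_c}+\theta_c^2\lambda^{-4}m_c\bigr\}\le C.$$

Each $\exp\ell_n(g',q)$ is a nonnegative martingale of mean one. By Ville's inequality, all of them stay below $i^{j-r+1}\lambda^C$, except with the summable probability $1/(i\log^2i)$. Since $\log i=\log\log n+O(1)$, Eq. (13) follows.

Step 5. We prove the first two claims. Since $e_{s^*}=0$, some sequence of conditional probabilities expressed by models with at most $s^*$ states converges to $P$ $\pi$-almost everywhere. Hence a.s., for each $n$, some model $g'$ with at most $s^*$ states has $\Lambda_n(g')\ge0$.

By Eq. (12), all models with fewer than $s^*$ states eventually have $\Lambda_n(g)\le-n/C$. So $g'$ has exactly $s^*$ states, and it beats the smaller models because $d(n)=o(n)$.

For $j>s^*$, the coefficient $j-r+1$ in Eq. (13) is at most $K$. In the prunable case it is at most $2(j-s^*)$. By Eq. (2), $g'$ also beats the larger models.

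Step 6. We prove the third claim. Suppose that a cell $A$ of $g$ holds $n_A$ examples with class frequencies $\hat p_A$, and let $\hat p$ be the overall frequencies. Then

$$\Lambda_n(g)-\Lambda_n(g_0)\ge n_AD(\hat p_A\|\hat p)\ge\frac2n\Bigl\{\sum_{t\le n,\ x_t\in A}(I[y_t=1]-\hat p(1))\Bigr\}^2. \tag{14}$$

Every infinite $G$ admits points $u_j$ and models $g_j$, $j\geq1$, such that

$$g_j(u_1)=\dots=g_j(u_{j-1})\ne g_j(u_j)\qquad(j\geq2). \tag{15}$$

Indeed, regard the models as maps into $\{1,\dots,K\}$. Choose a point at which they do not all agree. Keep an infinite subfamily with a common value there, and set aside a model with a different value. Repeat within the subfamily, and finally pass to a subsequence on which the common values are equal.

Let $A_j$ be the cell of $g_j$ containing $u_j$. If $G$ is prunable, we may take $g_j$, $j\geq2$, to have two states.

Let $P(y|x)=1/\beta$ and $\sigma^2=(\beta-1)/\beta^2$. Fix $\epsilon\in(0,1)$ and a large integer $B$, and put $\pi(u_j)=(B-1)B^{-j}$. For $i/4\le j\le i/2$, let

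$$E_{ij}=\{t:B^{i-1}<t\le B^i,\ x_t=u_j\},\qquad E'_{ij}=\{t\le B^i:x_t\in A_j\}\setminus E_{ij}.$$

By Chernoff's bound, a.s. for large $i$, $|E_{ij}|$ is within a factor 2 of $B^{i-j+1}$, and $|E'_{ij}|\le3B^{i-j}$.

Condition on the attributes, and write $W^1$ for the first entry of $W$. The sets $E_{ij}$ are disjoint, so the events

$$W^1(E_{ij})\ge\sigma\sqrt{2(2-\epsilon)|E_{ij}|\log i}$$

are independent. By Cramér's moderate deviation theorem, each has probability $i^{-2+\epsilon+o(1)}$. The sum over $(i,j)$ diverges, so infinitely many of them occur.

Hoeffding's inequality gives $|W^1(E'_{ij})|\le\sqrt{2|E'_{ij}|\log i}$, except with probability $2i^{-4}$, which is summable over $(i,j)$. At $n=B^i$, the law of the iterated logarithm gives $\hat p(1)-1/\beta=O(\sqrt{\log i/n})$. This is negligible because $n_{A_j}=o(n)$.

Merging the classes other than 1 in the first inequality of Eq. (14), and expanding the binary divergence, we obtain infinitely often

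$$\Lambda_n(g_j)-\Lambda_n(g_0)\ge\bigl(2-\epsilon-O(B^{-1/2})\bigr)\log\log n.$$

For small $\epsilon$ and large $B$, this exceeds $(\beta-1)d(n)/2$.

Q.E.D.

The two units of $\log\log n$ in Step 6 come from the choice of the sample size and the choice of the size of the cell. The same doubling appears in Csáki's law of the iterated logarithm for the normalized empirical distribution function [5].

## 4 The Order of the Smallest Penalty

In this section we combine the preceding theorems with the remaining bounds.

**Theorem 3** *Under Assumptions 1–3, the classification in Table 1 holds.*

Proof of Theorem 3: A penalty sufficient for adaptive attributes is sufficient for fixed ones. By conditioning, a penalty sufficient for fixed attributes is sufficient for independent ones. Each bound therefore needs to be proved in only one row.

Step 1. We prove the upper bounds. By Eq. (2), it suffices to bound $\Lambda_n(G)$ with a leading constant that does not depend on $P$.

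If $G$ is finite, the width is zero and there are finitely many possibilities for $\mathcal D(G)$. Theorem 1 then gives the bound of order $\log\log n$. If the Littlestone dimension is finite, its first and third claims give the bound of order $\log n$. Theorem 2 covers independent attributes with finite VC dimension and no star sequence.

Finally, let the attributes be fixed and let the cells have VC dimension $v<\infty$. By Sauer's lemma, at most $K(n+1)^v$ sets occur as $E_c$. For each of them, the method of types gives

$$\Pr\{|E_c|D(\hat p_c\|p_a)\ge u\}\le(n+1)^\beta e^{-u}.$$

The Borel–Cantelli lemma and the identity in Eq. (3) give $\Lambda_n(G)\le K^2(v+\beta+2)\log(n+1)$ a.s. for large $n$.

In the remaining steps, $P(y|x)=1/\beta$ and $g^*=g_0$. By Eq. (2), overfitting occurs whenever $\Lambda_n(G)-\Lambda_n(g_0)>\beta Kd(n)/2$.

Step 2. We show that a small multiple of $\log\log n$ is never sufficient. Let $\pi$ be uniform on two points, exactly one of which lies in some cell $A$. The sum in Eq. (14) equals

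$$\sum_{t\le n}\bigl(I[x_t\in A]-\tfrac12\bigr)\bigl(I[y_t=1]-1/\beta\bigr)+O(\log\log n)\quad a.s.$$

The law of the iterated logarithm gives the claim.

Step 3. We show that an infinite $G$ needs order $\log n$ for fixed attributes. As in the Erdős–Rényi law [8], the cause is long runs. Take the points in Eq. (15), and present $u_j$ exactly $k_j=\lceil\log_\beta j\rceil$ times in a row, for $j=2,3,\dots$.

The $j$-th run consists entirely of class 1 with probability at least $1/(\beta j)$, independently over $j$. So infinitely many runs do. At the end of such a run, $n\le jk_j$, and $A_j$ holds only the examples of that run. Eq. (14) gives a gain of at least $k_j\log(1/\hat p(1))\ge(1-o(1))\log n$.

Step 4. We show that a star sequence forces order $\log n$ for independent attributes. Put $M_j=|T_j|$, $N_j=M_j^2$ and $\nu_j=(\log M_j)/(4\log\beta)$. Pass to a subsequence for which $\sum_{i>j}\nu_i/M_i\le N_j^{-2}$ for all $j$. For $j\ge2$, give each point of $T_j$ probability $\nu_j/N_j$. Put the remaining mass on a point of $T_1$.

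With probability tending to one, the first $N_j$ attributes miss all the later sets $T_i$, and at least half the points of $T_j$ occur between $\nu_j/2$ and $2\nu_j$ times. Given the attributes, each such point has only class 1 with probability at least $\beta^{-2\nu_j}=M_j^{-1/2}$, independently of the others.

So, with probability tending to one, some such point does. For the cell isolating it, Eq. (14) gives a gain of at least $(1/16-o(1))\log N_j$. Events whose probabilities tend to one occur infinitely often a.s.

Step 5. We show that no $d(n)=o(n)$ is sufficient for independent attributes when the VC dimension is infinite. Put $\gamma_j=4\beta(4\beta+1)^{-j}$. Recursively, choose $N_j$ so large that

$$N_j\gamma_j^2\ge j\bigl(1+d(N_j)+|T_1|+\dots+|T_{j-1}|\bigr).$$

Then choose a set $T_j$ of $jN_j^2$ points that is shattered by the cells and disjoint from the earlier sets. Let $\pi$ spread mass $\gamma_j$ uniformly on $T_j$.

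At $n=N_j$, with probability tending to one, no point of $T_j$ is repeated. Take a cell that contains, among the examples in $T_j$, exactly those of class 1. In probability, the sum in Eq. (14) receives the following contributions.

1. From $T_j$: at least $(1-o(1))n\gamma_j/(2\beta)$.
2. From the later sets: at most $(1+o(1))n\gamma_j/(4\beta)$ in absolute value, which is the number of examples there.
3. From the earlier sets: $O(\sqrt{n(|T_1|+\dots+|T_{j-1}|)})=o(n\gamma_j)$, uniformly over cells. This follows by summing the absolute deviations at the individual points.

So with probability tending to one the gain is at least $2n\gamma_j^2/(5\beta)^2$. This exceeds $\beta Kd(n)/2$ for large $j$.

Finally, if the Littlestone dimension is infinite, Theorem 1 gives an adaptive process with $\limsup_n\Lambda_n(G)/n>0$ and $\Lambda_n(g_0)=O(\log\log n)$. This completes the table.

Q.E.D.

The thresholds of Example 3 have infinite Littlestone dimension, as bisection shows. They therefore fall in a different column in each row of Table 1. Their critical penalty is $4\log\log n/(\beta-1)$ for independent attributes and has order $\log n$ for fixed attributes. For adaptive attributes, no sublinear penalty prevents overfitting.

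## Appendix A: Proof of Lemma 1

We use the bound $D(u\|u')\le\beta\|u-u'\|^2/\min_yu'(y)$. With Eq. (4), it gives $|E_c|D(\hat p_c\|p_a)\le C\lambda$.

Let $\hat q_s$ be the vector of class frequencies in state $s$, with $\hat q_s=p_1$ if $n_s=0$. Since $\ell_n(g,\hat q)=\Lambda_n(g)\ge0$, Eq. (3) gives $\sum_c|E_c|\|\hat q_s-p_a\|^2\le C\lambda$. Thus $n_s\min_a\|\hat q_s-p_a\|^2\le C\lambda$. All distances are at most one, so for some constant $C_2$,

$$\min_{1\le a\le b}\|\hat q_s-p_a\|\le\zeta(\mu_s),\qquad\text{where }\zeta(\mu)=\sqrt{C_2\lambda/\mu}.$$

For each $a=1,\dots,b$, take a $\zeta(\mu)/\lambda$-net, of size at most $(2\lambda+1)^\beta$, of the probability vectors within $\zeta(\mu)$ of $p_a$. Replace each net point $u$ by $(1-1/\lambda)u+p_a/\lambda$, and let $Q(\mu,\lambda)$ collect the results. All their entries are at least $p_{\min}/\lambda$.

Some $q_s\in Q(\mu_s,\lambda)$ satisfies $\|q_s-\hat q_s\|\le2\zeta(\mu_s)/\lambda$, and hence $n_s\|q_s-\hat q_s\|^2\le4C_2/\lambda$. Therefore

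$$\Lambda_n(g)-\ell_n(g,q)=\sum_sn_sD(\hat q_s\|q_s)\le4K\beta C_2/p_{\min}.$$

The triangle inequality gives $|E_c|\theta_c^2\le C\lambda$, which proves Eq. (5).

Finally,

$$\sum_{t\in E}h_c(y_t)=\langle h_c,W(E)\rangle-|E|D(p_a\|q_s).$$

Since $\|h_c\|\le\lambda\theta_c/p_{\min}$ and $D(p_a\|q_s)\le\beta\lambda\theta_c^2/p_{\min}$, Eq. (6) follows. Q.E.D.

## Appendix B: Proof of Lemma 3

Suppose that the conclusion fails. Then there are an index $a$ and numbers $\epsilon_j\to0$ such that $\pi(U_j)/\epsilon_j\to\infty$, where $U_j$ is the union of the pieces in $X_a$ of probability at most $\epsilon_j$. Passing to a subsequence, we may assume

$$j^3\epsilon_j\le4^{-j}\min_{i\le j}\pi(U_i).$$

At each stage $j$, draw $j$ points independently from $\pi(\cdot|U_j)$. Enumerate the cells, and assign to each point drawn at stage $j$ the first cell $A$ that contains it and has $\pi(A\cap X_a)\le\epsilon_j$.

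Any other draw from a stage $i\le j$ falls in that cell with probability at most $\epsilon_j/\pi(U_i)$. Stage $j$ involves at most $j^3$ such pairs of draws. So, with probability at least $1-\sum_j4^{-j}>0$, this never happens. All the points drawn are then distinct, and the stages form a star sequence, which is a contradiction. Q.E.D.
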